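\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
\textbf{\Large EXACT THRESHOLDS FOR REINFORCEMENT\\ \ \\ LEARNING VIA NONLINEAR GOSSIP}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.3in}

\noindent\textbf{\large Abstract:} Agents with different linear features run on-policy TD(0) on a finite Markov chain and bootstrap from a nonlinear combination of one another's estimates. For every monotone combination rule that commutes with changes of origin and unit, we determine two exact worst-case thresholds on the discount factor, one for convergence to a unique limit and one for boundedness. For the minimum of $n$ estimates both equal $2/(1+\sqrt n)$. An irreducible rule is stable at all discount factors if and only if it conserves a weighted sum of the estimates in the mean. For irreducible piecewise linear rules, the same condition decides convergence for the average cost problem.

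\section{Introduction}

On-policy temporal difference learning converges with arbitrary linear features (Tsitsiklis and Van Roy 1997, 1999). Mathkar and Borkar (2013) showed that this remains true in a network where each agent has its own features and bootstraps from the estimate of a randomly polled neighbor. In the mean, their polling is a linear average. Many rules used to combine value estimates are not linear. Examples are the minimum of two critics (Fujimoto et al 2018), the minimum over an ensemble or over a random pair from it (Lan et al 2020; Chen et al 2021), and the trimmed means used against faulty agents (Wu et al 2021). This raises the question of which gossip rules are compatible with function approximation.

We answer it for TD(0) on finite chains, for all rules that are monotone and commute with changes of origin and unit. Each rule has two thresholds $\alpha_1\le\alpha_2$. For discount factors below $\alpha_1$ the scheme converges to a unique limit, whatever the chain, cost and features. Between $\alpha_1$ and $\alpha_2$ it stays bounded and obeys an error bound, but its outcome can depend on the initial condition. Above $\alpha_2$ it can diverge almost surely. When all agents use the same mean rule, both thresholds have a closed form. If that rule is also symmetric, divergence above $\alpha_2$ is possible on \textit{every} chain with small enough stationary probabilities, with features that let each agent represent \textit{every} function. For the minimum of two critics the threshold is $2(\sqrt2-1)\approx0.83$. Finally, an irreducible rule is safe at all discount factors exactly when it conserves a weighted sum. Our results concern the evaluation of a fixed policy, and we do not treat discount factors equal to a threshold.

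The work closest to ours is Mathkar and Borkar (2013), whose convergence theorems concern linear conservative rules. The convergence results of Fujimoto et al (2018), Lan et al (2020) and Chen et al (2021) are for lookup tables, where no threshold appears. Ghasemipour et al (2022) show that shared pessimistic targets can produce optimistic estimates. In Wu et al (2021) and Mathkar and Borkar (2016) the nonlinear rule acts on the iterates themselves, which requires a common parametrization. (For failures of single-agent off-policy schemes see, e.g., Baird (1995) and Mehta and Meyn (2026). Lee and Lim (2026) give a sufficient condition for linear Q-learning on a given instance in terms of a joint spectral radius.) Our examples involve neither off-policy sampling nor optimization over actions.

Section 2 treats the discounted cost and Section 3 the average cost. Section 4 works out particular rules.

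\section{Discounted cost}

Let $\{X_t\}$ be a Markov chain on a finite set $S$, with transition matrix $P=[[p(x,y)]]$, stationary distribution $\eta$ and running cost $c(x,y)$. Expectations involving $(X_0,X_1)$ are stationary ones. For $\alpha\in(0,1)$ the discounted cost $J^*$ solves $J^*=\bar c+\alpha PJ^*$, where $\bar c(x):=\sum_yp(x,y)c(x,y)$.

There are $n\ge2$ agents. Agent $i$ has features $\phi^i:S\to\R^{n_i}$, weights $r^i$, and the estimate $J^i(x):=\phi^i(x)^Tr^i$. Write $J(x)\in\R^n$ for the vector of all estimates at $x$, and $\one$ for a vector of ones. Inequalities between vectors are componentwise. The iteration is
\begin{equation}
r^i_{t+1}=r^i_t+\gamma_t\phi^i(X_t)\big[c(X_t,X_{t+1})+\alpha G_i(J_t(X_{t+1}),Y_{t+1})-J^i_t(X_t)\big]. \label{iter}
\end{equation}
Here the $Y_t$ are i.i.d., finitely valued and independent of the chain. They describe any random polling. The step-sizes are positive and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Our assumptions are:
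\begin{itemize}
\item \textbf{(A1)} The features of each agent are linearly independent.
\item \textbf{(A2)} $P$ is irreducible and aperiodic.
\item \textbf{(A3)} Each map $G(\cdot,y):\R^n\to\R^n$ is monotone, i.e., $u\le v$ implies $G(u,y)\le G(v,y)$. Also $G(\lambda v+m\one,y)=\lambda G(v,y)+m\one$ for $\lambda\ge0$, $m\in\R$.
\end{itemize}
By (A3), $G(\cdot,y)$ is nonexpansive in the maximum norm. The \textit{mean rule} $g(v):=E[G(v,Y_1)]$ has all these properties too. We fix the rule and the step-sizes. An \textit{instance} is a choice of chain, cost and features satisfying (A1) and (A2).

\head{Remark} The communication graph is encoded in the coordinates on which $G_i$ depends. The scheme of Mathkar and Borkar (2013) has $G_i(v,Y)=v^{Y^i}$, so that $g(v)=Qv$ for their polling matrix $Q$.

\medskip
For a probability vector $w>0$, let $\langle u,v\rangle_w:=\sum_iw_iu^iv^i$, with norm $|\cdot|_w$. Let $\rho_1(w)$ be the least $\rho$ such that
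\begin{equation}
\sum_{k=1}^{T-1}\big\langle a_k,\ g(v_{k+1}+a_{k+1})-g(v_{k+1})\big\rangle_w\le\rho\sum_{k=1}^T|a_k|_w^2 \label{rho}
\end{equation}
for all $T$ and all $a_k,v_k\in\R^n$. Define $\rho_2(w)$ in the same way, with all $v_k=0$. Both are finite, and the choice $a_k\equiv\one$ gives $\rho_2(w)\ge1$. The two thresholds are
\[
\alpha_j:=\frac1{\inf_w\rho_j(w)},\quad j=1,2,\qquad\text{so that}\quad 0<\alpha_1\le\alpha_2\le1 .
\]
They depend on the mean rule alone.

For $a,b:S\to\R^n$ put $\langle a,b\rangle:=\sum_x\eta(x)\langle a(x),b(x)\rangle_w$, with norm $\|\cdot\|$. The map $g$ acts on such functions state by state. The matrix $P$ acts agent by agent and is nonexpansive.

\head{Lemma 1} For all $a,v:S\to\R^n$,
\begin{gather*}
\langle a,P(g(v+a)-g(v))\rangle\le\rho_1(w)\|a\|^2,\\
\langle a,Pg(a)\rangle\le\rho_2(w)\|a\|^2,\qquad \|g(a)\|\le2\rho_2(w)\|a\|.
\end{gather*}

\head{Proof} For the first two claims, apply (\ref{rho}) along a stationary path, take expectations, divide by $T$ and let $T\uparrow\infty$. For the third, take $T=2$, $a_2=z$ and $a_1=g(z)/(2\rho_2(w))$. This gives $|g(z)|_w\le2\rho_2(w)|z|_w$. \done

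We next collect what we need from stochastic approximation. Let $Z_t:=(X_t,X_{t+1},Y_{t+1})$ and consider
\begin{equation}
\theta_{t+1}=\theta_t+\gamma_tH(\theta_t,Z_t), \label{sa}
\end{equation}
with $H$ Lipschitz in $\theta$. The \textit{mean field} $h(\theta)$ is the stationary mean of $H(\theta,Z_t)$. Let $F$ be any function that is Lipschitz in $\theta$, with stationary mean $\bar F$. Following M\'etivier and Priouret (1984), take a solution $U$, Lipschitz in $\theta$, of the Poisson equation
\[
U(\theta,x)-\sum_yp(x,y)U(\theta,y)=E[F(\theta,Z_t)\,|\,X_t=x]-\bar F(\theta).
\]
With $u_t:=\gamma_tU(\theta_t,X_t)$ we have
\begin{equation}
\gamma_t\big(F(\theta_t,Z_t)-\bar F(\theta_t)\big)=\gamma_tM_{t+1}+u_t-u_{t+1}+\zeta_t, \label{poisson}
\end{equation}
where $\zeta_t:=u_{t+1}-\gamma_tU(\theta_t,X_{t+1})$ and $M_{t+1}$ is a martingale difference for $\mathcal F_t:=\sigma(X_s,Y_s,s\le t)$. Moreover,
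\[
|M_{t+1}|\le C(1+|\theta_t|),\qquad|\zeta_t|\le C\beta_t(1+|\theta_t|),\qquad\beta_t:=\gamma_t^2+\gamma_t-\gamma_{t+1},
\]
and $\sum_t\beta_t<\infty$. Hence the series with terms (\ref{poisson}) converges a.s.\ on the event that $\{\theta_t\}$ is bounded. It converges a.s.\ if $F$ does not depend on $\theta$.

\head{Lemma 2} (i) Suppose that for some inner product, some $\theta^\circ$ and some $R\ge0$, we have $\langle\theta-\theta^\circ,h(\theta)\rangle\le0$ whenever $|\theta-\theta^\circ|\ge R$. Then a.s.\ $\{\theta_t\}$ is bounded, and so are the partial sums of $\sum_t\gamma_t\langle\theta_t-\theta^\circ,h(\theta_t)\rangle$. If $R=0$, then $|\theta_t-\theta^\circ|$ converges a.s.

(ii) Let $K$ be a compact convex polytope such that $h$ points strictly inward on each facet, and let $\theta_0$ be an interior point. Replace $\gamma_t$ by $\eps\gamma_t$ in (\ref{sa}), and allow an additional error of at most $C\eps^2\gamma_t^2$ in each step taken from $K$. Then the probability that $\theta_t\in K$ for all $t$ tends to $1$ as $\eps\downarrow0$. Here $H$ need only be Lipschitz on $K$.

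\head{Proof} (i) Take $F=H$ and $\tilde\theta_t:=\theta_t+u_t$, so that
\[
\tilde\theta_{t+1}=\tilde\theta_t+\gamma_t(h(\theta_t)+M_{t+1})+\zeta_t .
\]
Let $\psi$ be the squared distance to the ball of radius $R$ about $\theta^\circ$. Its gradient is Lipschitz, and $\langle\nabla\psi,h\rangle\le0$ everywhere. Since $|\tilde\theta_t-\theta_t|\le C\gamma_t(1+|\theta_t|)$, for large $t$ we get
\[
E[\psi(\tilde\theta_{t+1})\,|\,\mathcal F_t]\le(1+C\beta_t)\psi(\tilde\theta_t)+C\beta_t .
\]
A nonnegative adapted sequence obeying such an inequality with $\sum_t\beta_t<\infty$ converges a.s.\ (Robbins and Siegmund 1971). This proves boundedness and the claim for $R=0$. The increment of $|\tilde\theta_t-\theta^\circ|^2$ is then
\[
2\gamma_t\langle\theta_t-\theta^\circ,h(\theta_t)\rangle+2\gamma_t\langle\tilde\theta_t-\theta^\circ,M_{t+1}\rangle+O(\beta_t).
\]
The last two terms have a.s.\ convergent sums, so the first has bounded partial sums.

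(ii) Extend $H$ from $K$ to a Lipschitz function on the whole space. Up to the exit time from $K$, write $\theta_t=\theta_0+\eps\sum_{s<t}\gamma_sh(\theta_s)+\Xi_t$. By (\ref{poisson}) and Doob's inequality, $E\sup_t|\Xi_t|^2=O(\eps^2)$. Choose $\delta>0$ so that $\theta_0$ is farther than $\delta$ from each facet hyperplane, and so that $h$ points away from that hyperplane at all points of $K$ within $\delta$ of it. Suppose the iterate exits across a hyperplane. After its last visit to distance greater than $\delta$, it takes one step of size $O(\eps)$, and all later drift terms point away from the hyperplane. Thus $2\sup_t|\Xi_t|\ge\delta-O(\eps)$, and the probability of this tends to $0$. \done

In (\ref{iter}), multiplying all features by $\sqrt\eps$ and dividing the initial weights by $\sqrt\eps$ has the same effect on the estimates as replacing $\gamma_t$ by $\eps\gamma_t$. So (ii) can be used without changing the given step-sizes.

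The mean field of (\ref{iter}) is
\[
h^i(r)=E\big[\phi^i(X_0)\big(c(X_0,X_1)+\alpha g_i(J(X_1))-J^i(X_0)\big)\big].
\]
Give the weights the inner product $\langle r,r'\rangle_w:=\sum_iw_i(r^i)^Tr'^i$. If $J,J'$ are the estimates defined by $r,r'$, then
\begin{equation}
\langle r',h(r)\rangle_w=\langle J',\ \bar c\one+\alpha Pg(J)-J\rangle. \label{pair}
\end{equation}
Let $\Pi_i$ be the projection in $L^2(\eta)$ onto the span of the features of agent $i$. Let $e_i^*$ be the $L^2(\eta)$ norm of $\Pi_iJ^*-J^*$.

\head{Theorem 1} On every instance and from every initial condition, the following hold.

(a) If $\alpha<\alpha_1$, then $h$ has a unique zero $r^*$, and $r_t\to r^*$ a.s.

(b) If $\alpha<\alpha_2$, then $\{r_t\}$ is a.s.\ bounded. For any $w$ with $\kappa:=\alpha\rho_2(w)<1$,
\[
\limsup_{T\uparrow\infty}\frac{\sum_{t<T}\gamma_t\|J_t-J^*\one\|^2}{\sum_{t<T}\gamma_t}\le\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\sum_iw_i(e_i^*)^2\quad\text{a.s.}
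\]
In particular, the limit in (a) obeys this bound.

\head{Proof} (a) Choose $w$ with $\alpha\rho_1(w)<1$. By (\ref{pair}), Lemma 1 and (A1),
\[
\langle r-r',h(r)-h(r')\rangle_w\le-(1-\alpha\rho_1(w))\|J-J'\|^2\le-b|r-r'|_w^2
\]
for some $b>0$. So $r\mapsto r+\eps h(r)$ is a contraction for small $\eps$, and $h$ has a unique zero $r^*$. By Lemma 2(i), $|r_t-r^*|_w$ converges and $\sum_t\gamma_t|r_t-r^*|_w^2<\infty$. The limit must be $0$.

(b) Let $r^\circ$ be the weights of $(\Pi_iJ^*)_i$. Put $e:=J-J^*\one$ and $\xi^i:=\Pi_iJ^*-J^*$. Then $g(J)=J^*\one+g(e)$ by (A3), and $\langle\xi,e\rangle=\|\xi\|^2$. By (\ref{pair}) and Lemma 1,
\begin{align*}
\langle r-r^\circ,h(r)\rangle_w&=\langle e-\xi,\ \alpha Pg(e)-e\rangle\\
&\le-(1-\kappa)\|e\|^2+2\kappa\|\xi\|\|e\|+\|\xi\|^2 .
\end{align*}
This is negative for large $r$, so Lemma 2(i) applies. Let $x_T^2$ be the ratio in the statement. Averaging the last display with weights $\gamma_t$ and using Jensen's inequality gives
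\[
(1-\kappa)x_T^2\le2\kappa\|\xi\|x_T+\|\xi\|^2+o(1).
\]
Hence $\limsup_Tx_T\le\frac{1+\kappa}{1-\kappa}\|\xi\|$. \done

We now show that neither threshold can be raised. The definition supplies a different bad sequence for each $w$. From these we must build one chain on which all participating agents are pushed outward together. The device of obtaining convexity by concatenating signals comes from robust control (Megretski and Treil 1993).

\head{Lemma 3} Let $j\in\{1,2\}$ and $\alpha_j<\alpha\le1$. There are a chain satisfying (A2), a nonempty set $I$ of agents, and functions $a,v:S\to\R^n$ such that $a^i\equiv0$ for $i\notin I$, $v\equiv0$ if $j=2$, and
\begin{gather}
\alpha E\big[a^i(X_0)\,(g_i(v+a)-g_i(v))(X_1)\big]>E[a^i(X_0)^2]\quad\text{for } i\in I, \label{gain}\\
a^i(x)a^l(y)\ge0\quad\text{for all } i,l,\text{ whenever } p(x,y)>0. \label{sign}
\end{gather}
The chain can be taken to have a hub $o$ and any prescribed number of \textit{spare} states, each entered only from $o$ and leading only to $o$. On the hub and the spare states $a=v=0$. All states other than $o$ have the same stationary probability $\eta_0$.

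\head{Proof} To a finite sequence $(a_k,v_k)$, with $v_k=0$ if $j=2$, associate
\[
N_i:=\sum_ka_k^i\big(g_i(v_{k+1}+a_{k+1})-g_i(v_{k+1})\big),\qquad D_i:=\sum_k(a_k^i)^2 .
\]
Concatenating two sequences with a zero term between them adds their pairs $(N,D)$. Scaling a sequence by $\lambda>0$ multiplies its pair by $\lambda^2$. Also $|N_i|\le\sum_lD_l$. So the closure $\mathcal K$ of the set of pairs with $\sum_iD_i=1$ is compact and convex.

By the definition of $\alpha_j$,
\[
\max_{\mathcal K}\sum_iw_i(\alpha_jN_i-D_i)\ge0
\]
for all $w>0$, hence by continuity for all probability vectors $w$. The minimax theorem gives a point of $\mathcal K$ with $\alpha_jN_i\ge D_i$ for every $i$. Let $I:=\{i:D_i>0\}$ at this point. Take sequences whose pairs converge to it, and set $a_k^i=0$ for $i\notin I$. By the Cauchy--Schwarz inequality, this changes $N_i$, $i\in I$, by amounts tending to $0$. Since $\alpha>\alpha_j$, we obtain a sequence with $\alpha N_i>D_i$ for all $i\in I$.

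Write $a=a^+-a^-$, and abbreviate $g_i(v_{k+1}+z)-g_i(v_{k+1})$ by $\Delta(z)$. Monotonicity gives $\Delta(-a_{k+1}^-)\le\Delta(a_{k+1})\le\Delta(a_{k+1}^+)$, and hence
\begin{equation}
a_k^i\Delta(a_{k+1})\le(a_k^i)^+\Delta(a_{k+1}^+)-(a_k^i)^-\Delta(-a_{k+1}^-). \label{split}
\end{equation}
Replace the sequence by the concatenation of $(a_k^+,v_k)$, a zero term, and $(-a_k^-,v_k)$. This preserves $D$, and by (\ref{split}) it does not decrease any $N_i$. Consecutive terms now never have entries of opposite signs.

Let $T$ be the length of the result. Take states $1,\dots,T$ carrying its terms, together with $o$ and the spare states. From $o$ the chain moves with equal probabilities to $o$, to $1$, or to any spare state. It runs through $1,\dots,T$ in order, and it returns to $o$ from $T$ and from each spare state. This chain has all the stated properties. \done

Below, $s\circ a$ denotes the componentwise product, with zero entries outside $I$.

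\head{Lemma 4} Let $c=0$ and $0<\alpha\le1$. Suppose that $a^i\equiv0$ for $i\notin I$, that (\ref{gain}) and (\ref{sign}) hold with $v\equiv0$, and that $\gamma_0\max_{i,x}a^i(x)^2<1$. Let each agent $i\in I$ have the single feature $a^i$. Let the features of the other agents vanish on all successors of states where $a\neq0$. If the weights of the agents in $I$ are initially positive, they all tend to $\infty$ a.s.

\head{Proof} These weights, say $s_t$, satisfy (\ref{sa}) with
\[
H_i(s,Z_t)=a^i(X_t)\big[\alpha G_i(s\circ a(X_{t+1}),Y_{t+1})-s^ia^i(X_t)\big].
\]
By (\ref{sign}), (A3) and the bound on $\gamma_0$, each map $s\mapsto s+\gamma_tH(s,Z_t)$ is monotone and positively homogeneous, and it preserves strict positivity. By (\ref{gain}), $h(\one)\ge2b\one$ for some $b>0$.

Fix a small $\tau>0$. From some time on, divide time into blocks on which $\sum\gamma_t\in[\tau,2\tau]$. If the recursion is started from $\one$ at the beginning of a block, it stays within $O(\tau)$ of $\one$ and ends at $\one+\sum\gamma_tH(\one,Z_t)+O(\tau^2)$. The series $\sum_t\gamma_t(H(\one,Z_t)-h(\one))$ converges a.s. So for small $\tau$, a.s.\ the end value is at least $(1+b\tau)\one$ in all sufficiently late blocks. By monotonicity and homogeneity, $\min_is_t^i$ is multiplied by at least $1+b\tau$ over each such block. Within a block it stays above $1-O(\tau)$ times its starting value. \done

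\head{Theorem 2} (a) If $\alpha>\alpha_2$, there is an instance with zero cost and one feature per agent on which $|r_t|\to\infty$ a.s.\ from every initial condition with positive weights.

(b) If $\alpha_1<\alpha<\alpha_2$, there is an instance with at most two features per agent, and there are two disjoint compact sets, with the following property. For each set, there is an initial condition from which $\{r_t\}$ stays in that set forever with probability at least $0.99$.

\head{Proof} (a) Apply Lemma 3 with $j=2$ and one spare state. Give the agents outside $I$ the indicator of that state as their feature. Scaling $a$ down preserves (\ref{gain}) and (\ref{sign}), so Lemma 4 applies.

(b) Apply Lemma 3 with $j=1$ and spare states $o_i,o_i'$, $1\le i\le n$. Let $1_x$ denote the indicator of the state $x$. Agent $i$ uses the estimate
\[
J^i=z^i(v^i+M1_{o_i})+s^i(a^i+\delta1_{o_i'}),
\]
where $z^i,s^i$ are its weights and the second term is present only for $i\in I$. Set $c(o_i,o)=M$ and $c(o_i',o)=c_i$, and let all other costs be zero. We shall choose $\delta$, then $c_i$, then $M$. Put
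\[
d_i:=\alpha g_i\big((z\circ v+s\circ a)(X_1)\big)-(z\circ v+s\circ a)^i(X_0),
\]
where $z\circ v$ is the componentwise product over all agents. The mean fields of $s^i$ and $z^i$ are, respectively,
\begin{align*}
A_i(s,z)&=E[a^i(X_0)d_i]+\eta_0\delta(c_i-\delta s^i),\\
B_i(s,z)&=E[v^i(X_0)d_i]+\eta_0M^2(1-z^i).
\end{align*}
By (\ref{sign}), $A_i$ is nondecreasing in $s^l$ for $l\ne i$. By (\ref{gain}), $A_i(\one,\one)>A_i(0,\one)$ for small $\delta>0$. Choose $c_i$ so that
\begin{equation}
A(\one,\one)>0>A(0,\one). \label{inner}
\end{equation}

Next let $D_i:=E[a^i(X_0)^2]$ and $\Gamma_i(s):=\alpha E[a^i(X_0)g_i(s\circ a(X_1))]/D_i$ for $i\in I$. By (\ref{sign}), $\Gamma$ maps the nonnegative orthant into itself. Since $\alpha<\alpha_2$, Lemma 1 gives $w$ and $\kappa<1$ with
\[
\sum_iw_iD_is^i\Gamma_i(s)\le\kappa\sum_iw_iD_i(s^i)^2 .
\]
For $\nu>0$, Brouwer's theorem gives a probability vector $\bar s>0$ and a scalar $\lambda$ with $\Gamma(\bar s)+\nu\one=\lambda\bar s$. The last display shows that $\lambda\le\kappa+O(\nu)$. Thus $\Gamma(\bar s)<\bar s$ for small $\nu$. The same argument for $s\mapsto-\Gamma(-s)$ gives $\hat s>0$ with $\Gamma(-\hat s)>-\hat s$. Now
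\[
A_i(s,\one)=D_i(\Gamma_i(s)-s^i)-\eta_0\delta^2s^i+O(1)
\]
uniformly in $s$. So for large $\Lambda$ we have $\Lambda\bar s>\one$ and
\begin{equation}
A(\Lambda\bar s,\one)<0<A(-\Lambda\hat s,\one). \label{outer}
\end{equation}

By (\ref{inner}), (\ref{outer}) and the monotonicity of $A_i$ in the other coordinates, $A(\cdot,\one)$ points strictly inward on all facets of the disjoint boxes $[\one,\Lambda\bar s]$ and $[-\Lambda\hat s,0]$. The same holds for $A(\cdot,z)$ when $z$ lies in a small cube about $\one$. None of this depends on $M$. For large $M$, the field $B$ points strictly inward on the facets of that cube, for all $s$ in the two boxes. Apply Lemma 2(ii) to the product of each box with the cube, scaling the features accordingly. \done

Call a rule \textit{common} if $g=g_0\one$ for a scalar function $g_0$. The agents may still poll independently. Call it \textit{symmetric} if, in addition, $g_0$ is invariant under permutations. Let
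\[
L_1(w):=\sup_{v,\ a\ne0}\frac{|g_0(v+a)-g_0(v)|}{|a|_w},\qquad L_2(w):=\sup_{a\ne0}\frac{|g_0(a)|}{|a|_w}.
\]

\head{Theorem 3} For a common rule,
\[
\alpha_j=\frac2{1+\inf_wL_j(w)},\qquad j=1,2.
\]
For a symmetric rule the infimum is attained at the uniform $w$.

\head{Proof} Throughout, $v=0$ if $j=2$. Write $a=m\one+z$ with $\langle z,\one\rangle_w=0$. Then $|a|_w^2=m^2+|z|_w^2$ and
\[
g_0(v+a)-g_0(v)=m+g_0(v+z)-g_0(v).
\]
Let $b$ be the supremum of $|g_0(v+z)-g_0(v)|/|z|_w$ over $v$ and such $z\ne0$. Optimizing over $m$ gives $L_j(w)=\sqrt{1+b^2}$. With $x^2:=\sum_km_k^2$ and $y^2:=\sum_k|z_k|_w^2$, the left side of (\ref{rho}) is at most
\[
x^2+bxy\le\tfrac12\big(1+\sqrt{1+b^2}\big)(x^2+y^2).
\]
The constant is the top eigenvalue of the quadratic form on the left. It is approached by long constant sequences: take $(v,z)$ nearly attaining $b$, give $m$ the sign of $g_0(v+z)-g_0(v)$, and let $(|m|,|z|_w)$ be a top eigenvector. So $\rho_j(w)=(1+L_j(w))/2$.

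Finally, $L_j(w)^{-2}$ is an infimum of linear functions of $w$, hence concave. If it is also symmetric, it is largest at the uniform vector. \done

For symmetric rules, divergence needs neither a special chain nor any approximation error.

\head{Theorem 4} Let the rule be symmetric and let $\alpha>\alpha_2$. There is $\eta^*>0$ such that the following holds for every chain satisfying (A2) with $\max_x\eta(x)\le\eta^*$, and for every cost. One can give each agent a basis of $\R^S$ as its features, and choose the initial weights, so that $|r_t|\to\infty$ with probability at least $0.99$.

\head{Proof} By the proof of Theorem 3 there is $u\in\R^n$ with $\alpha mg_0(u)>D$, where $m$ and $D$ are the mean and mean square of its entries. By (\ref{split}), either $u^+$ or $-u^-$ has the same property. Replacing $G(v,y),c,r$ by $-G(-v,y),-c,-r$ if necessary, we may assume $u\ge0$. After a small perturbation, $u_{\min}:=\min_iu^i>0$.

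Let $\delta>0$ be small and $\eta^*:=\delta^2$. Divide $S$ into $n$ cells with probabilities within $\eta^*$ of $1/n$. On the $k$th cell let $a(x)$ be the $k$th cyclic shift of $u$. Then $g_0(a(x))=g_0(u)$ for every $x$, and
\[
E[a^i(X_0)]=m+O(\delta^2),\qquad E[a^i(X_0)^2]=D+O(\delta^2).
\]
The constants in these and the next three displays depend only on $u$. Give agent $i$ the features $a^i$ and $\sqrt\nu\,1_x$ for all states $x$ but one. They form a basis. Write $J^i=J^*+s^ia^i+z^i$, with $z^i$ in the span of the indicators.

In these coordinates the cost enters (\ref{iter}) only through the term $c(X_t,X_{t+1})+\alpha J^*(X_{t+1})-J^*(X_t)$, which has conditional mean zero. Multiply this term by an extra coordinate $z^0$, frozen at $1$, and regard $z^0$ as part of $z$. The update is then positively homogeneous in $(s,z)$. Consider the cone
\[
\mathcal C:=\{(s,z):\ s^i\le(1+\delta)s^l\ \text{for all } i\ne l,\quad|z|_\infty\le\delta^2s^1\}.
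\]
At a nonzero point of $\mathcal C$, put $\sigma:=\min_is^i>0$. By (A3),
\[
Pg_0(s\circ a)=\sigma g_0(u)(1+\delta\chi)\quad\text{for some }\chi:S\to[0,1].
\]
Hence the mean field of $s^i$ is
\[
\dot s^i=\alpha\sigma g_0(u)\big(m+\delta E[(a^i\chi)(X_0)]\big)-Ds^i+O(\delta^2)\sigma .
\]
For small $\delta$ this gives $\dot s^1\ge bs^1$ with $b>0$. Also $(a^i-a^l)\chi\le a^i-u_{\min}$. So on the facet $s^i=(1+\delta)s^l$,
\[
\dot s^i-(1+\delta)\dot s^l\le-\alpha\sigma g_0(u)u_{\min}\delta+O(\delta^2)\sigma,
\]
which is negative for small $\delta$. This fixes $\delta$ independently of the chain and the cost. Finally $|\dot z|_\infty=O(\nu)s^1<\delta^2\dot s^1$ for small $\nu$. Thus the mean field points strictly inward on every facet of $\mathcal C$, away from the origin.

Scale the features by $\sqrt\eps$. Let $H$ be the update direction of $(s,z)$ and $H_1$ its $s^1$ component. While $\theta_t:=(s_t,z_t)/s_t^1$ lies in the polytope $K:=\mathcal C\cap\{s^1=1\}$, we have
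\begin{align*}
\theta_{t+1}&=\theta_t+\eps\gamma_t\big(H(\theta_t,Z_t)-H_1(\theta_t,Z_t)\theta_t\big)+O(\eps^2\gamma_t^2),\\
\log s^1_{t+1}&=\log s^1_t+\eps\gamma_tH_1(\theta_t,Z_t)+O(\eps^2\gamma_t^2).
\end{align*}
The mean field of the first recursion points strictly inward on $K$, because a linear form defining a facet of $\mathcal C$ vanishes at $\theta$ when $\theta$ is on that facet. Start from $s=2\delta^{-2}\one$, $z^0=1$ and $z^i=0$ for $i\ge1$. By Lemma 2(ii), for small $\eps$ the process $\theta_t$ stays in $K$ with probability at least $0.99$. On that event, (\ref{poisson}) with $F=H_1$ gives $\log s_T^1\ge\eps b\sum_{t<T}\gamma_t-O(1)$, which tends to $\infty$. \done

It remains to identify the rules for which no discount factor is dangerous. Draw an arc from $l$ to $i$ if $g_i$ depends on $v^l$, and call the rule \textit{irreducible} if this graph is strongly connected. Call it \textit{conservative} if, for some probability vector $w>0$,
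\begin{equation}
\sum_iw_ig_i(v)=\sum_iw_iv^i\quad\text{for all } v\in\R^n. \label{cons}
\end{equation}
The link between conservation and nonexpansiveness of monotone maps goes back to Crandall and Tartar (1980).

\head{Theorem 5} A conservative rule has $\alpha_1=\alpha_2=1$. An irreducible rule that is not conservative has $\alpha_2<1$. A common rule has $\alpha_2=1$ if and only if $g_0$ is a fixed weighted average.

\head{Proof} Under (\ref{cons}), the Jacobian $Q$ of $g$, which exists almost everywhere, is a stochastic matrix with $w^TQ=w^T$. By Jensen's inequality $|Qa|_w\le|a|_w$. So $g$ is nonexpansive in $|\cdot|_w$, and $\rho_1(w)\le1$.

Conversely, let $\alpha_2=1$. Take probability vectors along which $\rho_2\to1$, and let $w\ge0$ be a limit point. Long constant sequences in (\ref{rho}) give $\sum_iw_ia^i(g_i(a)-a^i)\le0$ for all $a$. For $a=v+m\one$ this reads
\[
\sum_iw_iv^i(g_i(v)-v^i)+m\sum_iw_i(g_i(v)-v^i)\le0 .
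\]
Since $m\in\R$ is arbitrary, (\ref{cons}) holds. If $w_l=0$, the left side of (\ref{cons}) does not depend on $v^l$. By monotonicity, no $g_i$ with $w_i>0$ depends on $v^l$. Irreducibility therefore forces $w>0$.

For a common rule, (\ref{cons}) says that $g_0(v)=w^Tv$. In the other direction, if $g_0(v)=q^Tv$ then $L_1(w)^2=\sum_iq_i^2/w_i$. Its infimum is $1$, and Theorem 3 applies. \done

\head{Remark} A conservative rule need not be linear. For example, when two agents meet, the first may take the smaller of their two estimates and the second the larger. For a conservative rule, the limiting error satisfies $e^i=\xi^i+\alpha\Pi_iPg_i(e)$ in the notation of Theorem 1. Pythagoras' theorem then gives the bound familiar from the linear case, $\|e\|^2\le\sum_iw_i(e_i^*)^2/(1-\alpha^2)$.

\section{Average cost}

Let $\mu^*:=E[c(X_0,X_1)]$, and let $J^*$ now be a solution of $J^*=\bar c-\mu^*+PJ^*$. For a constant $k>0$ the iteration is
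\begin{align*}
r^i_{t+1}&=r^i_t+\gamma_t\phi^i(X_t)\big[c(X_t,X_{t+1})-\mu_t+G_i(J_t(X_{t+1}),Y_{t+1})-J^i_t(X_t)\big],\\
\mu_{t+1}&=\mu_t+k\gamma_t\big(c(X_t,X_{t+1})-\mu_t\big).
\end{align*}
In this section put
\[
h^i(r):=E\big[\phi^i(X_0)\big(c(X_0,X_1)-\mu^*+g_i(J(X_1))-J^i(X_0)\big)\big].
\]
Call $g$ \textit{piecewise linear} if $\R^n$ is a finite union of closed polyhedra on each of which $g$ is linear. We allow the features to span the constants, a case excluded in Tsitsiklis and Van Roy (1999) and, when it holds for all agents, in Mathkar and Borkar (2013).

\head{Theorem 6} (a) Let the rule be conservative, with $g$ piecewise linear. On every instance and from every initial condition, a.s.\ $\mu_t\to\mu^*$ and $r_t$ converges to a possibly random zero of $h$.

(b) Let the rule be irreducible and not conservative. There is an instance with zero cost, in which no agent's features span the constants, such that $|r_t|\to\infty$ a.s.\ when $\mu_0=0$ and the initial weights are positive.

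\head{Proof} (a) Take $w$ from (\ref{cons}) and let $\mathcal B(J):=J-Pg(J)$. Since $Pg$ is nonexpansive,
\begin{equation}
\langle J-J',\mathcal B(J)-\mathcal B(J')\rangle\ge\tfrac12\|\mathcal B(J)-\mathcal B(J')\|^2. \label{coco}
\end{equation}
The analogue of (\ref{pair}) is $\langle r',h(r)\rangle_w=-\langle J',\mathcal B(J)-\mathcal B(J^*\one)\rangle$. In particular, $h(r)-h(r')$ is a fixed linear image of $\mathcal B(J)-\mathcal B(J')$. So for some $b>0$,
\begin{equation}
\langle r-r',h(r)-h(r')\rangle_w\le-b|h(r)-h(r')|_w^2. \label{coco2}
\end{equation}

We first show that $h$ has a zero. As in Theorem 1(a), for each $\eps>0$ there is $r_\eps$ with $h(r_\eps)=\eps r_\eps$. Let $J$ be its estimate and $\Delta:=\mathcal B(J)-\mathcal B(J^*\one)$. By (\ref{coco}),
\[
\eps|r_\eps|_w^2=-\langle J,\Delta\rangle\le-\tfrac12\|\Delta\|^2+\|J^*\one\|\|\Delta\|\le\tfrac12\|J^*\one\|^2 .
\]
Hence $h(r_\eps)\to0$ as $\eps\downarrow0$. The range of $h$ is a finite union of closed polyhedra, so it contains $0$.

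Let $u^i:=E[\phi^i(X_0)]$, and use the coordinates $m:=\mu-\mu^*$ and $q:=r-mu/k$. Their mean fields are $\dot m=-km$ and $\dot q=h(r)$. For any zero $r^*$ of $h$, (\ref{coco2}) gives
\begin{align*}
\langle q-r^*,\dot q\rangle_w+\Lambda m\dot m&\le-b|h(r)|_w^2+\frac{|m||u|_w}{k}|h(r)|_w-\Lambda km^2\\
&\le-\frac b2|h(r)|_w^2-m^2,
\end{align*}
for a large $\Lambda$ that does not depend on $r^*$. Apply Lemma 2(i) with $R=0$ and the squared norm $|q|_w^2+\Lambda m^2$. Almost surely, the iterates are bounded and $\sum_t\gamma_t(|h(r_t)|_w^2+m_t^2)<\infty$. So a subsequence of $(q_t,m_t)$ converges to $(r^*,0)$ for some zero $r^*$. Also a.s., the distance from $(q_t,m_t)$ to $(r',0)$ converges for every $r'$ in a countable dense set of zeros, and hence for every zero. Taking $r'=r^*$ shows that the whole sequence converges.

(b) By Theorem 5, $\alpha_2<1$. With zero cost and $\mu_0=0$ we have $\mu_t\equiv0$, and the iteration is (\ref{iter}) with $\alpha=1$. Lemmas 3 and 4 allow this value, so the proof of Theorem 2(a) applies. All features there vanish at the hub, so they do not span the constants. \done

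\section{Discussion}

\begin{enumerate}

\item \textit{\large Minima and other order statistics:}

Let $v_{(1)}\le\dots\le v_{(n)}$ be the ordered entries of $v$, and let $g_0(v)=\sum_kq_kv_{(k)}$ for a probability vector $q$. At the uniform $w$, the gradient of $g_0$ gives $L_1^2=n\sum_kq_k^2$. If $q_k$ is monotone in $k$, one of the choices $a=\pm q$ shows that $L_2=L_1$. Theorem 3 yields the following values. The values of $L_2$ in the last two rows are derived in item 3.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|l}
rule & $L_1^2$ & $L_2^2$ & example of $(\alpha_1,\alpha_2)$\\ \hline
minimum or maximum & $n$ & $n$ & $n=2$: $(0.828,\,0.828)$\\
minimum of a random pair & $\frac{4n-2}{3n-3}$ & $\frac{4n-2}{3n-3}$ & $n=10$: $(0.915,\,0.915)$\\
median, $n$ odd & $n$ & $\frac{2n}{n+1}$ & $n=3$: $(0.732,\,0.899)$\\
mean, $f$ trimmed at each end & $\frac n{n-2f}$ & $\frac n{n-f}$ & $n=10f$: $(0.944,\,0.974)$
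\end{tabular}
\end{center}

The last two rows show that the intermediate regime of Theorem 2(b) does occur.

\item \textit{\large Two critics:}

Let two agents bootstrap from their minimum, with $\gamma_0<1/4$. Let the states be i.i.d.\ and uniform on two points, and let the features be $-(2,1)$ and $-(1,2)$. Condition (\ref{gain}) reads $3\alpha>5/2$. By Lemma 4, with zero cost and $\alpha>5/6$, positive initial weights diverge a.s. Either agent alone would converge.

With $c\equiv-1$, the equation $h=0$ forces the two weights to equal some $s$ with $\frac52s=\frac32(1+\alpha\max(2s,s))$. This has no solution for $\alpha\ge5/6$. So a different solver for the same equation would not help.

Small random differences between the features also suffice. On any chain, with zero cost, give each of the two agents one feature with values $-(1\pm\sigma)$. Here $0<\sigma<1$, and the signs are fair and independent across states and agents. Averaged over the signs, the left side of (\ref{gain}) is at least $\alpha(1+\sigma/2)$ and the right side is $1+\sigma^2$. Changing the signs at a state $x$ changes either side by $O(\eta(x))$, so both have variance $O(\max_x\eta(x))$ by the Efron--Stein inequality. Thus if $\alpha(1+\sigma/2)>1+\sigma^2$, Lemma 4 applies with probability tending to $1$ as $\max_x\eta(x)\to0$. At $\alpha=0.99$, the value $\sigma=0.03$ is enough.

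\item \textit{\large The price of tolerating outliers:}

Let $2f<n$. Say that a common rule tolerates $f$ outliers if $v_{(f+1)}\le g_0(v)\le v_{(n-f)}$ for all $v$. Every such rule satisfying (A3) has
\[
\alpha_1\le\frac2{1+\sqrt{n/(n-2f)}},\qquad\alpha_2\le\frac2{1+\sqrt{n/(n-f)}},
\]
and the trimmed mean attains both bounds.

To see this, fix $w$. If $a$ is the indicator of the $n-f$ agents of least weight, then $g_0(a)=1$ and $|a|_w^2\le(n-f)/n$. This bounds $L_2(w)$ from below. Next let $a$ be the indicator of the $n-2f$ agents of least weight, and let $v$ be the indicator of $f$ other agents. Then $g_0(v)=0$ and $g_0(v+a)=1$, which bounds $L_1(w)$. For the trimmed mean, $L_1$ is given by item 1. Also $|g_0(a)|$ is at most the mean of the $n-f$ largest $|a^i|$, so $L_2^2\le n/(n-f)$ by the Cauchy--Schwarz inequality.

Consequently, such a rule can be stable on all instances at discount $\alpha$ only if $f/n\le4(1-\alpha)/(2-\alpha)^2$. This is below $4\%$ at $\alpha=0.99$. The restriction applies even when no agent is faulty.

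\item \textit{\large Sparse networks:}

On a regular undirected graph, let each agent take the minimum over itself and its $k-1$ neighbors. Whatever the size of the graph,
\[
\frac1{\sqrt k}\le\alpha_1\le\alpha_2\le\frac2{1+\sqrt k}.
\]
The first inequality holds because $g$ is $\sqrt k$-Lipschitz for the uniform $w$. For the last, given $w$, put $a=-1$ at an agent of least weight, $a=-x$ at its neighbors and $a=0$ elsewhere, where $x:=1/(1+\sqrt k)$. Long constant sequences give
\[
\rho_2(w)\ge\frac{1+(k-1)x}{1+(k-1)x^2}=\frac{1+\sqrt k}2 .
\]

\item Our rules have no memory and no intrinsic scale. We have not determined the thresholds for rules such as a soft minimum at a fixed temperature, or for TD($\lambda$). We also do not know whether the iterates can oscillate forever when $\alpha_1<\alpha<\alpha_2$.

\end{enumerate}

\end{document}
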